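\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Multi-Instance Multi-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-instance multi-label learning (MIML), a label is scored by its best instance, and the resulting loss is not convex. For the shared-space model of MIMLfast, with $d$ features, $L$ labels, $K$ sub-concepts and norm bound $C$, Huang, Gao and Zhou stated a regret bound that grows as $C^2d\sqrt T\ln L$. Their competitor must use the key instances chosen by the learner. In this paper we propose the MIMLinfo approach, which regularizes a distribution over models by its mutual information with noisy observations at many scales. On bags of at most $z$ instances, and against a competitor that chooses its own key instances and sub-concepts, its regret is
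$O\big(C^2\ln L\sqrt{d\,(LK+b\ln(ed/b))\,T}\big)$, where $b=\min\{d,\ln\max\{z,3,\ln d\}\}$.
The bound has no logarithm of $T$ and does not depend on the dimension of the shared space. We prove a matching lower bound for $C^2\sqrt d\le1$ and $z\ge\max\{3,K,\ln d\}$, provided that the dimensions exceed a constant multiple of $\ln K$. We also show that the earlier bound is false when there are many labels. MIMLinfo is not efficient, and no polynomial-time learner that outputs models of this class has such a guarantee unless $\mathrm{NP}=\mathrm{RP}$.

\medskip\noindent\textbf{Key words:} MIML, multi-instance multi-label learning, minimax regret, key instance, mutual information
\end{abstract}

\section{Introduction}
An ordinary classifier reads one feature vector and returns one label. A photograph, however, consists of many regions and carries several tags, and the learner is not told which region explains which tag. The same holds for the paragraphs and topics of a document. Multi-instance multi-label learning (MIML) \cite{ZZHL12} describes such an object by a bag of instances together with a set of labels.

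The MIMLfast model of Huang, Gao and Zhou \cite{HGZ} maps $d$-dimensional instances to a shared $m$-dimensional space and keeps $K$ linear sub-concept models for each of $L$ labels. A bag is scored by the maximum over instances and sub-concepts. Let $C$ be the norm bound on the parameters and $H_L=\sum_{i\le L}1/i$. Theorem~1 of \cite{HGZ} states that $T$ steps of stochastic gradient descent (SGD) have regret at most
\begin{equation}\label{eq:old}
\big(4+(d+2\sqrt d)\,C^2H_L\big)\sqrt T .
\end{equation}
This statement has three limitations. It concerns \emph{frozen} losses, in which the competitor must use the instance and sub-concept that the learner selected, so it does not compare the learner with the best MIML model. It grows linearly in $d$. Finally, its dependence on $L$ is too small to be true, as we show in Section~\ref{sec:old}.

In this paper, we propose an approach called MIMLinfo and use it to determine the regret for the true loss. Define
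\begin{equation}\label{eq:Lambda}
\Lambda(z)=\min\{d,\ln z\}\,\ln\frac{ed}{\min\{d,\ln z\}},\qquad \bar z=\max\{z,3,\ln d\}.
\end{equation}
For every $m$ and $C$, and on every sequence of bags with at most $z$ instances, the regret of MIMLinfo is
\begin{equation}\label{eq:new}
O\Big(C^2H_L\sqrt{d\,\big(LK+\Lambda(\bar z)\big)\,T}\Big)
\end{equation}
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). Since $\Lambda\le d$, this has at most the order of Eq.~\ref{eq:old} whenever $LK=O(d)$, even for arbitrarily large bags. For fixed $L$, $K$ and $z$, the factor $d$ falls to $\sqrt{d\ln d\ln\ln d}$. In both cases the competitor is no longer frozen. The main step of the analysis shows that the identity of the key instance has to be paid for only once across all scales.

We also prove that $LK+\Lambda(z)$ is the right quantity (Theorem~\ref{thm:lower}). Suppose that $z\ge\max\{3,K\}$, that $m$ and $d$ exceed a constant multiple of $\ln K$, and that $T$ is not too small. Then the two bounds agree up to an absolute constant if $z\ge\ln d$, and up to $O(\sqrt{\ln\ln d})$ otherwise. This holds for every $C$ in the class of losses covered by Theorem~\ref{thm:upper}, and for $C^2\sqrt d\le1$ in the special case of the unit-margin hinge loss. Our guarantee is not a guarantee for SGD: MIMLinfo works with exponentially many models, and the problem it solves is NP-hard.

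Section 2 develops MIMLinfo and its regret bound. Section 3 gives the lower bounds. Earlier work is discussed in Section 4, and Section 5 concludes.

\section{The MIMLinfo Approach}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\lesssim$ for inequality up to an absolute constant. Entropy and mutual information are denoted by $\Ent$ and $\MI$ and measured in nats. Let $L\ge2$, and put
\[
N=LK,\qquad R=C^2\sqrt d,\qquad Q=N+\Lambda(\bar z).
\]
A bag $X$ is a nonempty set of at most $z$ vectors in the unit ball of $\mathbb R^d$. We index sub-concepts by $a=(l,k)\in[N]$. As in \cite{HGZ}, a model $\theta$ consists of a matrix $W_0\in\mathbb R^{m\times d}$ and vectors $\w_a\in\mathbb R^m$, where each $\w_a$ and each column of $W_0$ has norm at most $C$. Let $\Theta$ be the set of models. This section uses the constraint on $W_0$ only through $\|W_0\|\le C\sqrt d$.

The score of label $l$ and the loss of a triplet $(X_t,y_t,\bar y_t)$ with rank weight $S_t\in[0,H_L]$ are
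\begin{equation}\label{eq:loss}
f^\theta_l(X)=\max_{\x\in X,\,k\le K}\w_{l,k}^\top W_0\x,\qquad
\ell_t(\theta)=S_t\big(1+f^\theta_{\bar y_t}(X_t)-f^\theta_{y_t}(X_t)\big)_+ .
\end{equation}
We treat a larger family of losses. A \emph{pooled score} is a function
\[
h(\theta)=\max_{(a,\x)\in\mathcal P}\big(\gamma_{a,\x}+\w_a^\top W_0\x\big),
\]
where $X$ is a bag, $\emptyset\ne\mathcal P\subseteq[N]\times X$, and the offsets $\gamma_{a,\x}$ are real. A loss is \emph{$\Gamma$-admissible} if it is a finite sum $\sum_r\kappa_rh_r$ of pooled scores with $\sum_r|\kappa_r|\le\Gamma$. The loss in Eq.~\ref{eq:loss} is $2H_L$-admissible, because $(1+f_{\bar y}-f_y)_+=\max\{1+f_{\bar y},f_y\}-f_y$. The same identity covers the frozen losses of \cite{HGZ}.

We first put each model in a form that does not involve $m$. Let $P$ be the orthogonal projection onto the span of the $\w_a$. Fix a singular value decomposition $PW_0/(C\sqrt d)=\sum_i\sigma_i\mathbf p_i\mathbf q_i^\top$ with at most $N$ terms. Let $M\in\mathbb R^{N\times d}$ have rows $\sigma_i\mathbf q_i^\top$, and let $\vv_a\in\mathbb R^N$ have entries $v_{a,i}=\mathbf p_i^\top\w_a/C$, both padded with zeros. Then
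\[
\w_a^\top W_0\x=R\,\vv_a^\top M\x,\qquad \|M\|\le1,\qquad\|\vv_a\|\le1 .
\]
Let $\lambda_i$ be the least positive multiple of $1/N$ that is at least $\sigma_i^2$. We have $\lambda_i\le1$ and $\sum_i\lambda_i\le2$, so the vector $\lambda$ takes at most $\binom{2N}{N}\le4^N$ values. The rows of $M$ are orthogonal, and therefore
\begin{equation}\label{eq:ell}
\|M^\top\uu\|\le|\uu|_\lambda:=\Big(\sum\nolimits_i\lambda_iu_i^2\Big)^{1/2}\qquad\text{for all }\uu\in\mathbb R^N .
\end{equation}

We then define a sequence of increasingly accurate observations of a model. Put
\[
b=\min\{d,\ln\bar z\},\qquad B=b+\ln N,\qquad \tau_j=2^{-j},\qquad \alpha_j=\tau_j+\frac{\sqrt{\tau_j}}{Nd}\qquad(j\ge0).
\]
Let $\Pi_j$ be the coordinate projection onto $\{i:\lambda_i>\tau_j\}$, so that $\Pi_0=0$. The observation $O_j$ consists of $\lambda$ and the following three items.
\begin{itemize}
\item The vectors $\vv_a^j$, $a\in[N]$. If $\lambda_i>\tau_j$, the $i$-th entry is $v_{a,i}$ rounded toward zero to a multiple of $\tau_j/\sqrt{\lambda_i}$. The other entries are zero.
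\item The error bounds $e_{j,a}\ge0$, where $e_{j,a}^2$ is $|\vv_a-\vv_a^j|_\lambda^2$ rounded up to a multiple of $\tau_j^2$.
\item The matrix $Y_j=\Pi_jM+\sqrt{\tau_j/B}\,Z_j$. Here $Z_0,Z_1,\dots$ are standard Gaussian $N\times d$ matrices, independent of each other and of the model.
\end{itemize}
For a finitely supported distribution $\pi$ on $\Theta$, our regularizer is
\begin{equation}\label{eq:Phi}
\Phi(\pi)=\sum_{j\ge0}\alpha_j\,\MI(\theta;O_0,\dots,O_j),\qquad\theta\sim\pi .
\end{equation}
The observations serve only to define $\Phi$; the learner never receives them. With $J=\lceil2\log_2(Nd)\rceil+5$, the weights satisfy
\begin{equation}\label{eq:weights}
\frac{\alpha_j}2\le\alpha_{j+1}\le\frac{\alpha_j}{\sqrt2},\qquad
\sum_j\frac{\tau_j}{\alpha_j}\le\sum_j\min\{1,Nd\,2^{-j/2}\}\le J,\qquad \ln J\lesssim B .
\end{equation}
The last inequality uses $b\ge1$ and $e^b\ge\ln d$. The next lemma shows that the rounding errors are summable over all scales.

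\begin{lemma}\label{lem:round}
For every model and every $a$, we have $\sum_je_{j,a}^2/\tau_j\le8$ and $\sum_j\|\Pi_j\vv_a-\vv_a^j\|^2\le3$.
\end{lemma}
\begin{proof}
The first sum is at most
\[
\sum_j\tau_j+\sum_i\sum_{j:\tau_j<\lambda_i}\tau_j+\sum_iv_{a,i}^2\sum_{j:\tau_j\ge\lambda_i}\frac{\lambda_i}{\tau_j}\le2+4+2 .
\]
The second is at most $\sum_i\sum_{j:\tau_j<\lambda_i}\tau_j^2/\lambda_i\le\frac43\sum_i\lambda_i$.
\end{proof}

We need two properties of $\Phi$: a small range and strong concavity. We begin with the range.

\begin{lemma}\label{lem:range}
$0\le\Phi(\pi)\lesssim Q$.
\end{lemma}
\begin{proof}
The observations are independent given $\theta$, so $\MI(\theta;O_0,\dots,O_j)\le\Ent(\lambda)+\sum_{i\le j}\MI(\theta;O_i\mid\lambda)$. By Eq.~\ref{eq:weights},
\[
\Phi(\pi)\lesssim N+\sum_j\alpha_jI_j,\qquad I_j:=\MI(\theta;O_j\mid\lambda).
\]
Each $e_{j,a}$ takes at most $4^j+1$ values. An integer random variable $n$ has entropy at most $1+2\E\ln(1+|n|)$, as one sees by comparison with the distribution proportional to $(1+|n|)^{-2}$. Together with the capacity bound for the Gaussian channel, applied to each row of $Y_j$, this gives
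\[
I_j\le N\ln(4^j+1)+\E\sum_{i:\lambda_i>\tau_j}\bigg[\sum_a\Big(1+2\ln\Big(1+\frac{\sqrt{\lambda_i}\,|v_{a,i}|}{\tau_j}\Big)\Big)+\frac d2\ln\Big(1+\frac{B\lambda_i}{d\tau_j}\Big)\bigg].
\]
Multiply by $\tau_j$ and sum over $j$. The first term contributes $O(N)$. Since $\ln(1+t)\le\sqrt t$, each pair $(a,i)$ contributes at most a constant times
\[
\lambda_i+\lambda_i^{3/4}|v_{a,i}|^{1/2}\lesssim\lambda_i+v_{a,i}^2 ,
\]
and these add up to $O(N)$. By comparison with an integral, the Gaussian term of row $i$ contributes at most $\lambda_i\psi(B)$, where
\[
\psi(s)=d\int_0^1\ln\Big(1+\frac{s}{td}\Big)\,\mathrm dt=d\ln(1+s/d)+s\ln(1+d/s).
\]
Hence $\sum_j\tau_jI_j\lesssim N+\psi(B)$. The bound on $I_j$ also gives $I_j\lesssim(N^2+Nd)(j+1)+N\psi(B)$, so $\sum_j\sqrt{\tau_j}\,I_j/(Nd)\lesssim N+\psi(B)$ as well.

The function $\psi$ is increasing and concave with $\psi(0)=0$. Thus $\psi(B)\le\psi(b)+\psi(\ln N)$, and $\psi(b)\le b+b\ln(2d/b)\le2\Lambda(\bar z)$. If $\ln N\le2b$, then $\psi(\ln N)\le2\psi(b)$. Otherwise $\sqrt N>e^b\ge\ln d$, and $\psi(\ln N)\le(1+\ln(1+d))\ln N\lesssim N$.
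\end{proof}

For strong concavity we must control the correlation of a Gaussian vector with a direction that is chosen after seeing it. In the next lemma, the cost $D$ of this choice is not multiplied by a logarithm.

\begin{lemma}\label{lem:select}
Let $Z$ be a standard Gaussian vector. Let $(\mathcal K_t)_{t\ge0}$ be an increasing family of symmetric subsets of the ball of radius $2$, each containing $0$, with $\E\sup_{y\in\mathcal K_t}\ip yZ\lesssim\sqrt t$. Let $\delta$ and $D\ge0$ be random, with arbitrary dependence on $Z$, and suppose that $\delta\in\mathcal K_D$. Then
\[
\E\ip\delta Z^2\lesssim\E D+\big(\E\|\delta\|^2+1/J\big)\ln J .
\]
\end{lemma}
\begin{proof}
For integers $n\ge1$ and $1\le k\le4J$, define
\[
F_{n,k}=\sup\{\ip yZ:y\in\mathcal K_{n/J},\ \|y\|^2\le k/J\},\qquad
\zeta_{n,k}=\frac{(F_{n,k}-\E F_{n,k})_+}{\sqrt{k/J}} .
\]
The function $F_{n,k}$ is $\sqrt{k/J}$-Lipschitz in $Z$. Gaussian concentration \cite{BLM} gives $\Pr[\zeta_{n,k}>t]\le e^{-t^2/2}$, and so $\E e^{\zeta_{n,k}^2/4}\le2$. Therefore $\Xi=\sum_{n,k}e^{-n/J}e^{\zeta_{n,k}^2/4}$ has $\E\Xi\le8J^2$. For all $n$ and $k$ simultaneously,
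\[
\zeta_{n,k}^2/4\le n/J+\ln\Xi\le n/J+3\ln J+\Xi/J^3 .
\]
Take the least positive integers $n\ge JD$ and $k\ge J\|\delta\|^2$. Using symmetry and $k/J\le4$, we get
\[
\ip\delta Z^2\le F_{n,k}^2\lesssim\frac nJ+\frac kJ\,\zeta_{n,k}^2\lesssim D+\frac1J+\Big(\|\delta\|^2+\frac1J\Big)\ln J+\frac{\Xi}{J^3}.
\]
Taking expectations proves the lemma.
\end{proof}

We now fix $\pi$ and a pooled score, and follow what the observations reveal about its key instance. Divide the score by $R$ and subtract a constant, so that
\[
h=\max_{(a,\x)\in\mathcal P}(\gamma_{a,\x}+\vv_a^\top M\x),\qquad\max_{\mathcal P}\gamma_{a,\x}=0 .
\]
Let $(a^*,\x^*)$ be the first maximizing pair in some fixed order, and put
\[
\gamma=\gamma_{a^*,\x^*},\qquad G=\vv_{a^*}\x^{*\top},\qquad\varepsilon_j=e_{j,a^*}.
\]
Then $h=\gamma+\ip GM$, $|\gamma|\le2$ and $\|G\|\le1$. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:eps}
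\sum\nolimits_j\E\varepsilon_j^2/\alpha_j\le8 .
\end{equation}
Let $\F_j$ be generated by $O_0,\dots,O_j$, and write $\E_j$ for the conditional expectation given $\F_j$. Set $\gamma_j=\E_j\gamma$, $G_j=\E_jG$ and $M_j=\E_jM$. Almost surely $Y_j\to M$ and $\vv_a^j\to\vv_a$, so these bounded martingales converge in $L^2$ to $\gamma$, $G$ and $M$.

Each $\E_i$ averages over models with the same $\lambda$. Hence $M_j$ also satisfies Eq.~\ref{eq:ell}. For every vector $\uu=\uu(\theta)$ and all $i,j\ge0$, it follows that
\begin{equation}\label{eq:dual}
\big|\ip{\E_i[\uu\x^{*\top}]}{M}\big|\le\E_i|\uu|_\lambda,\qquad
\big|\ip{\E_i[\uu\x^{*\top}]}{M_j}\big|\le\E_i|\uu|_\lambda .
\end{equation}

\begin{lemma}\label{lem:xi}
The variables $\xi_j=\ip{G_j-G_{j-1}}{M-M_{j-1}}$ satisfy $\sum_{j\ge1}\E\xi_j^2/\alpha_j\lesssim1$.
\end{lemma}
\begin{proof}
\emph{Step 1: rounding.} Let $\delta_j=(\E_j-\E_{j-1})[\vv_{a^*}^{j-1}\x^{*\top}]$. By Eq.~\ref{eq:dual},
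\[
\big\|\xi_j-\ip{\delta_j}{M-M_{j-1}}\big\|_{L^2}\le4\|\varepsilon_{j-1}\|_{L^2}.
\]
In view of Eq.~\ref{eq:eps}, it suffices to prove the lemma for $\ip{\delta_j}{M-M_{j-1}}$. We have $\delta_1=0$, and
\[
\delta_j=\Pi_{j-1}(G_j-G_{j-1})-(\E_j-\E_{j-1})\big[(\Pi_{j-1}\vv_{a^*}-\vv_{a^*}^{j-1})\x^{*\top}\big].
\]
Martingale increments are orthogonal, and $\E_j-\E_{j-1}$ is a contraction on $L^2$. Lemma~\ref{lem:round} therefore yields
\begin{equation}\label{eq:delta}
\sum\nolimits_j\E\|\delta_j\|^2\le2\cdot1+2\cdot3=8 .
\end{equation}

\emph{Step 2: a divergence between posteriors.} Let $p_j$ be the conditional law of $(a^*,\x^*)$ given $\F_j$. We construct a divergence $\mathcal D\ge0$ between laws on $\mathcal P$, with $\mathcal D(q,q)=0$, that has two properties.
\begin{itemize}
\item[(D1)] There are $\beta_j\ge0$ with $\sum_j\beta_j\le2B$ and $\E\mathcal D(p_j,p_i)=\beta_{i+1}+\dots+\beta_j$ for $i<j$.
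\item[(D2)] Fix a law $q$ and vectors $\uu_a$ of norm at most $1$, and let $g(p)=\sum_{a,\x}p(a,\x)\uu_a\x^\top$. For a standard Gaussian matrix $Z$, we have $\E\sup_{p:\mathcal D(p,q)\le t}\ip{g(p)}Z\lesssim\sqrt t$.
\end{itemize}
If $\ln z\le d$, take $\mathcal D=\KL$. Then (D1) is the chain rule for information, since $\ln|\mathcal P|\le B$. For every $\nu>0$, the variational formula for relative entropy gives
\[
\nu\ip{g(p)}Z\le\KL(p\|q)+\ln\sum\nolimits_{a,\x}q(a,\x)\exp(\nu\,\uu_a^\top Z\x).
\]
The last term has mean at most $\nu^2/2$. Optimizing $\nu$ proves (D2) with the bound $\sqrt{2t}$.

If $\ln z>d$, then $B=d+\ln N$. Write $\bar p$ for the marginal of $p$ on $a$, and $\x_p(a)$ for the mean of $\x$ given $a$. Take
\[
\mathcal D(p,q)=\KL(\bar p\|\bar q)+B\sum\nolimits_a\bar p(a)\|\x_p(a)-\x_q(a)\|^2 ,
\]
with the value $\infty$ if the first term is infinite. For $(p_j,p_i)$, the second term has mean $B\,\E\|\hat\x_j-\hat\x_i\|^2$, where $\hat\x_j=\E[\x^*\mid\F_j,a^*]$ is a martingale in the unit ball. So (D1) holds with $\sum_j\beta_j\le\ln N+B$. If $\mathcal D(p,q)\le t$, the Cauchy--Schwarz inequality gives
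\[
\ip{g(p)}Z\le\sum\nolimits_a\bar p(a)\,\uu_a^\top Z\x_q(a)+\sqrt{t/B}\,\max_a\|Z^\top\uu_a\| .
\]
As before, the supremum of the first term has mean at most $\sqrt{2t}$. Also $\E\max_a\|Z^\top\uu_a\|\le\sqrt d+\sqrt{2\ln N}\lesssim\sqrt B$. This proves (D2).

\emph{Step 3: one scale.} Fix $j\ge2$. Since $\delta_j=\Pi_{j-1}\delta_j$ and $Y_{j-1}$ is $\F_{j-1}$-measurable,
\[
\ip{\delta_j}{M-M_{j-1}}=\sqrt{\tau_{j-1}/B}\;\ip{\delta_j}{\E_{j-1}Z_{j-1}-Z_{j-1}} .
\]
Draw $Z'$ from the conditional law of $Z_{j-1}$ given $\F_{j-1}$, conditionally independently of everything else. By Jensen's inequality, $\E\ip{\delta_j}{\E_{j-1}Z_{j-1}}^2\le\E\ip{\delta_j}{Z'}^2$.

Let $\mathcal G\subseteq\F_{j-1}$ be generated by $\F_{j-2}$ and the vectors $\vv_a^{j-1}$. Given $\mathcal G$, the matrix $Z_{j-1}$ is standard Gaussian, and hence so is $Z'$. Condition on $\mathcal G$, take $\uu_a=\vv_a^{j-1}$ and $q=p_{j-2}$ in (D2), and set
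\[
\mathcal K_t=\{g(p)-g(p'):\mathcal D(p,q)\le t,\ \mathcal D(p',q)\le t\}.
\]
Then $\delta_j=g(p_j)-g(p_{j-1})\in\mathcal K_D$ for $D=\mathcal D(p_j,q)+\mathcal D(p_{j-1},q)$. Apply Lemma~\ref{lem:select} to $Z_{j-1}$ and to $Z'$, average over $\mathcal G$, and use (D1). We obtain
\[
\E\ip{\delta_j}{M-M_{j-1}}^2\lesssim\frac{\tau_j}B\Big(\beta_j+\beta_{j-1}+\big(\E\|\delta_j\|^2+1/J\big)\ln J\Big).
\]
Divide by $\alpha_j\ge\tau_j$ and sum over $j$. By (D1) and Eqs.~\ref{eq:weights} and \ref{eq:delta}, the sum is $\lesssim(B+\ln J)/B\lesssim1$.
\end{proof}

The following lemma is the main step. It says that $\Phi$ is strongly concave with respect to all pooled scores at once. We write $\pi(h)$ for the mean of $h$ under $\pi$.

\begin{lemma}\label{lem:concave}
For all finitely supported $\pi_+,\pi_-$ and every pooled score $h$,
\[
\frac{(\pi_+(h)-\pi_-(h))^2}{R^2}\lesssim\Phi\Big(\frac{\pi_++\pi_-}2\Big)-\frac{\Phi(\pi_+)+\Phi(\pi_-)}2 .
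\]
\end{lemma}
\begin{proof}
Draw a uniform sign $s$ and then $\theta\sim\pi_s$, independently of the matrices $Z_j$. Use the normalization and notation above for $\pi=(\pi_++\pi_-)/2$. The left side becomes $4(\E[sh])^2$. The observations depend on $s$ only through $\theta$, so the right side equals $\sum_j\alpha_j\MI(s;O_0,\dots,O_j)$. By Pinsker's inequality this is at least $\frac12\sum_j\alpha_j\E\rho_j^2$, where $\rho_j=\E_js$. It thus suffices to prove
\begin{equation}\label{eq:goal}
(\E[sh])^2\lesssim\sum\nolimits_j\alpha_j\E\rho_j^2 .
\end{equation}

\emph{Step 1: affine approximations of $h$.} Let $A_j=\gamma_j+\ip{G_j}M$ and $r_j=\E_j[h-A_j]$. For $i>j$ we have $\E_j\xi_i=\E_j\ip{G_i-G_{i-1}}M$, and therefore
\begin{equation}\label{eq:r}
r_j=\E_j\ip{G-G_j}M=\sum\nolimits_{i>j}\E_j\xi_i .
\end{equation}
We now use the fact that $h$ is a maximum. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\F_j$, and mark its quantities with primes. The two models share $\lambda$, $\vv_a^j$ and $e_{j,a}$, so $|\vv_a-\vv_a'|_\lambda\le2e_{j,a}$ for every $a$. The pair $(a^*,\x^*)$ is a candidate in the maximum that defines $h'$. By Eq.~\ref{eq:ell},
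\[
\gamma+\ip G{M'}\le h'+2\varepsilon_j,\qquad\text{and likewise}\qquad\gamma'+\ip{G'}M\le h+2\varepsilon_j' .
\]
Averaging over $\theta'$ gives
\begin{equation}\label{eq:opt}
\gamma+\ip G{M_j}\le\E_jh+2\varepsilon_j,\qquad A_j\le h+2\E_j\varepsilon_j .
\end{equation}
For $j\ge1$ we have the identity
\[
A_j-A_{j-1}-\xi_j=\gamma_j+\ip{G_j}{M_{j-1}}-\E_{j-1}A_{j-1}.
\]
This quantity is $\F_j$-measurable, so it also equals $\E_jA_j-\E_jA_{j-1}-\E_j\xi_j$. Take Eq.~\ref{eq:opt} at level $j-1$ and apply $\E_j$. Its first inequality bounds the first expression from above, and its second bounds the second expression from below:
\[
-r_j-\E_j\xi_j-2\E_{j-1}\varepsilon_{j-1}\le A_j-A_{j-1}-\xi_j\le r_{j-1}+2\E_j\varepsilon_{j-1}.
\]
Together with Eqs.~\ref{eq:weights} and \ref{eq:r}, this shows that
\[
\frac{\|A_j-A_{j-1}\|_{L^2}}{\sqrt{\alpha_j}}\lesssim\frac{\|\varepsilon_{j-1}\|_{L^2}}{\sqrt{\alpha_{j-1}}}+\sum_{i\ge j}2^{-(i-j)/4}\,\frac{\|\xi_i\|_{L^2}}{\sqrt{\alpha_i}} .
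\]
Convolution with a summable sequence is bounded on $\ell_2$. Eq.~\ref{eq:eps} and Lemma~\ref{lem:xi} now give
\begin{equation}\label{eq:square}
\sum\nolimits_{j\ge1}\E(A_j-A_{j-1})^2/\alpha_j\lesssim1 .
\end{equation}

\emph{Step 2: making the increments observable.} Let $\tilde A_j=\gamma_j+\ip{\Pi_jG_j}M$. Since $|\vv_a-\Pi_j\vv_a|_\lambda\le e_{j,a}$, Eq.~\ref{eq:dual} gives $|\tilde A_j-A_j|\le\E_j\varepsilon_j$. Hence Eq.~\ref{eq:square} also holds for $\tilde A_j$. Moreover, $\tilde A_0=\gamma_0$ and $\tilde A_j\to h$ in $L^2$. Put
\[
U_j=\Pi_jG_j-\Pi_{j-1}G_{j-1}=\Pi_{j-1}(G_j-G_{j-1})+\E_j[(\Pi_j-\Pi_{j-1})G].
\]
The last two terms occupy disjoint rows, and for each of them the expected squared norms sum to at most $\E\|G\|^2$. So $\sum_j\E\|U_j\|^2\le2$. Define
\[
\phi_j=\gamma_j-\gamma_{j-1}+\ip{U_j}{Y_{j+1}}=\tilde A_j-\tilde A_{j-1}+\sqrt{\tau_{j+1}/B}\,\ip{U_j}{Z_{j+1}} .
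\]
The variable $\phi_j$ is $\F_{j+1}$-measurable, and $Z_{j+1}$ is independent of $(s,\theta,\F_j)$. It follows that $\sum_j\E\phi_j^2/\alpha_{j+1}\lesssim1$ and
\[
\E[sh]=\E[s\gamma_0]+\sum_{j\ge1}\E[s\phi_j]=\E[\rho_0\gamma_0]+\sum_{j\ge1}\E[\rho_{j+1}\phi_j].
\]
Since $|\gamma_0|\le2$ and $\alpha_0\ge1$, the Cauchy--Schwarz inequality proves Eq.~\ref{eq:goal}.
\end{proof}

MIMLinfo follows the regularized leader over a finite set of models, as shown in Algorithm~\ref{alg}. By compactness, there is a finite set $\Theta_T\subset\Theta$ such that each model has a counterpart in $\Theta_T$ whose vectors $W_0^\top\w_a$ are all within distance $R/T$ of its own. On distributions over $\Theta_T$, the series in Eq.~\ref{eq:Phi} has continuous terms and converges uniformly, so the minimum in the algorithm is attained.

\begin{algorithm}[t]
\caption{The MIMLinfo algorithm}\label{alg}
\begin{algorithmic}[1]
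\STATE \emph{INPUT:} horizon $T$, bag size $z$, loss weight $\Gamma$, finite set $\Theta_T$
\STATE set $\eta=\sqrt{Q/T}/(\Gamma R)$
\FOR{$t=1,\dots,T$}
\STATE output a minimizer $\pi_t$ of $F_t(\pi)=\eta\sum_{i<t}\pi(\ell_i)-\Phi(\pi)$ over distributions on $\Theta_T$
\STATE receive the loss $\ell_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For all $d,m,K,z,T\ge1$, $L\ge2$ and $C>0$, and for every sequence of $\Gamma$-admissible losses, MIMLinfo satisfies
\[
\sum_{t=1}^T\pi_t(\ell_t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta)\lesssim\Gamma C^2\sqrt{d\,\big(LK+\Lambda(\bar z)\big)\,T}.
\]
\end{thm}
\begin{proof}
We use the standard stability argument \cite{SS12}. Define $F_{T+1}$ and $\pi_{T+1}$ by the same rule, and let $\Delta_t=\pi_t(\ell_t)-\pi_{t+1}(\ell_t)$. The mean of some pooled score in $\ell_t$ differs by at least $|\Delta_t|/\Gamma$ between $\pi_t$ and $\pi_{t+1}$. Since $F_t(\pi_t)\le F_t((\pi_t+\pi_{t+1})/2)$, Lemma~\ref{lem:concave} gives
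\[
\frac{\Delta_t^2}{\Gamma^2R^2}\lesssim F_t(\pi_{t+1})-F_t(\pi_t)\le\eta\Delta_t .
\]
The second inequality is $F_{t+1}(\pi_{t+1})\le F_{t+1}(\pi_t)$. Hence $\Delta_t\lesssim\eta\Gamma^2R^2$.

Next, $F_{t+1}(\pi_{t+1})\ge F_t(\pi_t)+\eta\pi_{t+1}(\ell_t)$. Sum over $t$ and compare $\pi_{T+1}$ with a point mass. For every $\theta\in\Theta_T$ we get
\[
\sum\nolimits_t\pi_{t+1}(\ell_t)\le\sum\nolimits_t\ell_t(\theta)+\Phi(\pi_1)/\eta .
\]
Passing from $\Theta_T$ to $\Theta$ costs at most $\Gamma R$. By Lemma~\ref{lem:range}, the regret is $\lesssim Q/\eta+\eta\Gamma^2R^2T+\Gamma R\lesssim\Gamma R\sqrt{QT}$.
\end{proof}

To predict, one can either draw a model from $\pi_t$ or average the scores. Averaging allows the irrelevant label and the rank weight to depend on the current scores, as they do in MIMLfast.

\begin{cor}\label{cor:main}
(a) Draw $\theta_t\sim\pi_t$. Suppose that the triplet and weight in Eq.~\ref{eq:loss} are chosen with any knowledge of the past, but without seeing this draw. Then the expected regret of $\theta_1,\dots,\theta_T$ satisfies Eq.~\ref{eq:new}.

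(b) Predict the scores $\hat f_{t,l}=\E_{\theta\sim\pi_t}f_l^\theta(X_t)$. Let $\varphi_t:\mathbb R^L\to\mathbb R$ be convex and $\Gamma$-Lipschitz in the maximum norm, possibly chosen after seeing $\hat f_t$. If MIMLinfo is given the linearization of $\varphi_t$ at $\hat f_t$, then
\[
\sum\nolimits_t\varphi_t(\hat f_t)-\min_{\theta\in\Theta}\sum\nolimits_t\varphi_t\big(f^\theta(X_t)\big)\lesssim\Gamma R\sqrt{QT}.
\]
\end{cor}
\begin{proof}
For (a), take expectations in Theorem~\ref{thm:upper} with $\Gamma=2H_L$. For (b), a subgradient $\kappa_t$ of $\varphi_t$ at $\hat f_t$ has $\ell_1$-norm at most $\Gamma$. Thus $\ell_t(\theta)=\sum_l\kappa_{t,l}f_l^\theta(X_t)$ is $\Gamma$-admissible. By convexity, $\varphi_t(\hat f_t)-\varphi_t(f^\theta(X_t))\le\pi_t(\ell_t)-\ell_t(\theta)$.
\end{proof}

With $\Gamma=2H_L$, part (b) covers both the sampled loss in Eq.~\ref{eq:loss} and the full ranking loss $\sum_i\frac1i(1+f_{(i)}-f_y)_+$ of \cite{UBG09}. Here $f_{(i)}$ is the $i$-th largest score of an irrelevant label.

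\section{Lower Bounds}
\subsection{Settings}
We allow any learner that outputs a vector of real scores after seeing the past and the current bag, but before seeing $(y_t,\bar y_t)$. Fix a weight $S>0$. We consider the hinge loss in Eq.~\ref{eq:loss} with $S_t=S$, and also the linear loss $S(f_{\bar y_t}-f_{y_t})$. Both are $2S$-admissible. The constructions use three elementary devices.

\emph{Tests.} A test of length $n$ presents one bag $X$ for $n$ rounds, for a fixed label $l<L$. In each round a fresh uniform sign $s_t$ is drawn. We set $(y_t,\bar y_t)=(l,L)$ if $s_t=1$, and $(y_t,\bar y_t)=(L,l)$ otherwise. Every learner has expected linear loss zero. Our competitors have $\w_{L,k}=0$ for all $k$. Suppose that $f_l(X)$ can be set to either of two values, which are determined before the test and differ by a gap $g$. Choose the larger value exactly when $\sum s_t>0$. By Khintchine's inequality, the expected regret in the test is
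\begin{equation}\label{eq:test}
Sg\,\E\Big(\sum s_t\Big)_+\ge Sg\sqrt{n/8}.
\end{equation}
Rounds that belong to no test use the bag $\{0\}$.

\emph{Codes.} For each $p\ge1$ there is a map $\chi:\mathbb F_2^p\to\{\pm1\}^{12p}$ with $\ip{\chi(\omega)}{\chi(\omega')}\le6p$ whenever $\omega\ne\omega'$. Indeed, by Hoeffding's inequality a random map fails with probability at most $4^pe^{-3p/2}<1$.

\emph{Padding.} A construction in dimensions $m'\le m$ and $d'\le d$ embeds in dimensions $m$ and $d$. Repeat each column of $W_0$ and each instance coordinate $r=\lfloor d/d'\rfloor$ times, divide the instances by $\sqrt r$, and fill the rest with zeros. All scores are multiplied by $\sqrt r\ge\sqrt{d/(2d')}$.

\subsection{A Matching Lower Bound}
\begin{thm}\label{thm:lower}
Let $z\ge\max\{3,K\}$, $\min\{m,d\}>24\lceil\log_2K\rceil$ and $T\ge LK\log_2(2K)+d\log_2d$. There is a random sequence of triplets, generated without reference to the learner, on which every learner has expected regret
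\[
\gtrsim S\,C^2\sqrt{d\,\big(LK+\Lambda(z)\big)\,T}
\]
for the linear loss. For the hinge loss the same holds with $C^2\sqrt d$ replaced by $\min\{C^2\sqrt d,1\}$.
\end{thm}
\begin{proof}
It suffices to treat the linear loss. To pass to the hinge loss, multiply all instances by $\min\{1,1/R\}$. The competitor then has $|f_l|\le1$ and $f_L=0$, so its hinge loss is $S$ plus its linear loss. The learner's hinge loss is at least $S$ plus its linear loss.

By scaling we may take $S=C=1$. By padding, it is enough to prove the bounds $\sqrt{d'LKT}$ and $\sqrt{d'\Lambda(z)T}$ separately, each in a dimension $d'\le d$ of our choice. Here $\Lambda$ is still defined with $d$.

\emph{The term $LK$.} If $K=1$, take $m'=d'=1$, $W_0=1$, $w_{l,1}\in\{0,1\}$ and $X=\{1\}$. This gives $L-1$ tests of gap $1$ and length $\lfloor T/(L-1)\rfloor$. By Eq.~\ref{eq:test} the regret is $\gtrsim\sqrt{LT}$.

If $K\ge2$, let $p=\lceil\log_2K\rceil$ and identify $[K]$ with a subset of $\mathbb F_2^p$. Take a code $\chi$ on $\mathbb F_2^p\times\mathbb F_2^p$, of length $D=24p$. Let $m'=d'=D+1$, let $W_0$ be the identity, and set
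\[
\w_{l,k}=\frac1{\sqrt2}\Big(\frac{\chi(k,\omega_{l,k})}{\sqrt D},\,1\Big),\qquad\omega_{l,k}\in\mathbb F_2^p,\quad l<L .
\]
For each $l<L$, $k\le K$ and $r\le p$, test label $l$ on the bag
\[
\big\{(\chi(k,\omega)/\sqrt D,\,0):\omega_r=1\big\}\cup\{(0,\,1/2)\}.
\]
This bag has $2^{p-1}+1\le K\le z$ instances. Its score is $1/\sqrt2$ if bit $r$ of $\omega_{l,k}$ is one, and $1/\sqrt8$ otherwise. Different tests read different bits. Dividing the rounds equally among the $(L-1)Kp$ tests gives regret $\gtrsim\sqrt{LKpT}\gtrsim\sqrt{d'LKT}$.

\emph{The term $\Lambda(z)$.} If $d<48$, then $\Lambda(z)<48$ and the first part suffices. Otherwise put
\[
p=\min\Big\{\Big\lfloor\tfrac12\log_2(2z-2)\Big\rfloor,\Big\lfloor\frac d{48}\Big\rfloor\Big\},\quad D=12p,\quad n=\Big\lfloor\log_2\frac d{2D}\Big\rfloor,\quad d'=2^{n+1}D .
\]
Then $p,n\ge1$ and $d'\le d$. Moreover, $p$ has the order of $\min\{d,\ln z\}$ and $n$ has the order of $\ln(ed/p)$, so $pn\gtrsim\Lambda(z)$. Take a code $\chi$ on $\mathbb F_2^p$, let $m'=1$ and $w_{1,k}=1$ for all $k$, and let
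\[
W_0=\big(\chi(\omega_1),\dots,\chi(\omega_{2^n}),\,1,\dots,1\big)
\]
consist of $2^n$ code blocks followed by $2^nD$ ones. All tests use label $1$. The symbols $\omega_i\in\mathbb F_2^p$ are constrained in $n$ stages.

At stage $j$, divide the blocks into consecutive groups of $2^j$. The earlier stages have fixed all differences $\omega_i-\omega_{i'}$ within each half of a group, and nothing else. A group therefore has $4^p$ possible configurations in $\{\pm1\}^{2^jD}$. They are indexed by the first symbols $\omega$ and $\omega'$ of its two halves. Two distinct configurations differ in every block of at least one half, so their inner product is at most $\frac342^jD$.

For each group and each $r\le p$, form a bag from the configurations with $(\omega-\omega')_r=1$, scaled to unit length and extended by zeros. Add one instance that is supported on the final ones and has score $\frac34\sqrt{2^jD}$; it can be chosen with norm at most $3/4$. The bag has $2^{2p-1}+1\le z$ instances and depends only on the earlier stages. Its score is $\sqrt{2^jD}$ if the competitor has $(\omega-\omega')_r=1$, and $\frac34\sqrt{2^jD}$ otherwise.

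Stage $j$ thus has $p2^{n-j}$ tests of gap $\frac14\sqrt{2^jD}$, and their outcomes can be chosen freely. These choices fix $\omega-\omega'$ in every group and nothing else, as the next stage requires. After stage $n$, any remaining choice of the symbols realizes all the chosen outcomes. Give each test of stage $j$ the length $\lfloor T/(np2^{n-j})\rfloor\ge1$. By Eq.~\ref{eq:test}, the total regret is
\[
\gtrsim\sum_{j=1}^n\sqrt{2^jD}\,\sqrt{p2^{n-j}T/n}=\sqrt{2^nD\,pn\,T}\gtrsim\sqrt{d'\Lambda(z)T}.\qedhere
\]
\end{proof}

Under the assumptions of Theorem~\ref{thm:lower}, the minimax regret for $\Gamma$-admissible losses therefore has the exact order
\[
\Gamma C^2\sqrt{d\,(LK+\Lambda(z))\,T}
\]
whenever $z\ge\ln d$ or $LK\ge\ln d\,\ln\ln d$. In the remaining cases $\Lambda(\bar z)\le\Lambda(z)\ln\ln d$, so the two bounds differ by $O(\sqrt{\ln\ln d})$. The same conclusions hold for the hinge loss when $C^2\sqrt d\le1$. Some assumption on $m$ is needed: if $m=1$, only the largest and smallest weights of a label affect its score.

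\subsection{Comparison with the Bound for MIMLfast}\label{sec:old}
When $K=z=1$, the frozen loss equals the true loss. The factor $\sqrt L$ is needed even in this case, and even under the sampling rule of MIMLfast.

\begin{prop}
The bound in Eq.~\ref{eq:old} fails for $d=m=K=z=1$, $C=1/2$ and $L=100$, for every initialization and step size rule that does not see future samples.
\end{prop}
\begin{proof}
Take $L$ copies of the bag $\{1\}$, and give the $l$-th copy the single label $l$. All scores lie in $[-1/4,1/4]$, so the first irrelevant label sampled always violates the margin. Hence the rank weight is $H_{L-1}$, and the pairs $(y_t,\bar y_t)$ are independent and uniform over distinct labels. The learner's expected loss is $H_{L-1}T$.

Let $n_l=\#\{t:y_t=l\}-\#\{t:\bar y_t=l\}$. The model with scores $\mathrm{sign}(n_l)/4$ has loss $H_{L-1}(T-\frac14\sum_l|n_l|)$. Each $n_l$ has mean zero and variance $2T/L$, so the central limit theorem gives $\E|n_l|\sim\sqrt{4T/(\pi L)}$. The expected regret divided by $\sqrt T$ tends to $H_{L-1}\sqrt{L/(4\pi)}>14$. The coefficient in Eq.~\ref{eq:old} is $4+\frac34H_{100}<8$.
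\end{proof}

If only the frozen regret is wanted and $m\ge\min\{d,L\}$, standard tools repair the statement. Keep the sub-concepts of each label equal and always select the first. The frozen loss is then convex and $\sqrt2H_L$-Lipschitz in the matrix with rows $\w_{l,1}^\top W_0$. These matrices form a max-norm ball, which is convex \cite{SS05} and has Frobenius radius $C^2\sqrt{dL}$. Projected gradient descent on this ball \cite{Z03} has frozen regret at most $C^2H_L\sqrt{2dLT}$. This learner makes no use of sub-concepts, which shows how little the frozen benchmark demands.

\subsection{Efficiency}
The true loss cannot be handled so cheaply. The following reduction is close to one in \cite{BRS}.

\begin{prop}
Let $L=z=2$ and $m=K=C=S_t=1$. Suppose that a randomized polynomial-time learner outputs a model in $\Theta$ before each bag arrives, and has expected regret at most $\mathrm{poly}(d)\,T^{1-\nu}$ for Eq.~\ref{eq:loss}, where $\nu>0$ is fixed. Then $\mathrm{NP}=\mathrm{RP}$.
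\end{prop}
\begin{proof}
Take a graph on $[d]$ with $q$ edges and maximum cut $\mathrm{OPT}$. In each round draw a uniform edge $\{i,j\}$, and present the bag $\{\pm(\mathbf e_i-\mathbf e_j)/2\}$ with $(y,\bar y)=(1,2)$. For $\uu=W_0^\top\w_{1,1}\in[-1,1]^d$, the loss is at least $1-|u_i-u_j|/2$, with equality if $\w_{2,1}=0$. So some model has expected loss $1-\mathrm{OPT}/q$ per round.

A uniform threshold in $[-1,1]$ separates $u_i$ from $u_j$ with probability $|u_i-u_j|/2$. Choose $T=\mathrm{poly}(d)$ so that the average regret is at most $1/(2q)$. The best threshold cut among the learner's $T$ models then has expected size at least $\mathrm{OPT}-1/2$. It is therefore a maximum cut with probability at least $1/2$.
\end{proof}

\section{Related Work}
The model and the loss studied here are those of Huang, Gao and Zhou \cite{HGZ}. For independent samples, Sabato and Tishby \cite{ST12} showed that the complexity of multi-instance learning depends only polylogarithmically on the bag size. Li, Kwok and Lu \cite{LKL10} obtained $O(\sqrt T)$ regret for a different multi-instance model, based on the MILES embedding of bags. Barakat et al.\ \cite{B26} analyzed gradient descent on losses that become convex after a smooth change of variables. That assumption does not cover the maxima in Eq.~\ref{eq:loss}.

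The closest general results come from sequential complexities. Rakhlin, Sridharan and Tewari \cite{RST15} bounded the regret for Lipschitz compositions. Their contraction lemma sums over the arguments of the maximum and loses a factor $\ln^{3/2}T$. Block, Dagan and Rakhlin \cite{BDR21} removed logarithms of $T$ with a bound in terms of $\int\sqrt{\mathrm{fat}_\delta}\,\mathrm d\delta$, where $\mathrm{fat}_\delta$ is the sequential fat-shattering dimension. That integral is too large for our class. Stage $j$ in the proof of Theorem~\ref{thm:lower} shatters $p2^{n-j}$ bags at a scale of order $R2^{(j-n)/2}$, so the integral is $\gtrsim Rn\sqrt p$. For $z\ge\ln d$, the corresponding term of Theorem~\ref{thm:upper} is $R\sqrt{np}$. Bubeck, Rabani and Sellke \cite{BRS} used an information argument to prove $O(\sqrt{kT})$ regret for the best of $k$ actions under linear losses. In our terms, this is one label with $k$ sub-concepts, single-instance bags and no learned shared space.

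Several ingredients of our proof have earlier sources. Bounding regret by information gain is due to Russo and Van Roy \cite{RVR16}, and a chained version appears in \cite{G24}. Mutual information was chained across scales by Asadi, Abbe and Verd\'u \cite{AAV18}. Asadi and Abbe \cite{AA19} introduced multilevel entropic regularizers, and Gaillard and Gerchinovitz \cite{GG15} turned chaining into an online algorithm. The relative entropy case of (D2) is the selection bias argument of Russo and Zou \cite{RZ16}. Following a posterior under Gaussian observations is the viewpoint of stochastic localization \cite{EAM22}. To our knowledge, the strong concavity in Lemma~\ref{lem:concave} and the rates in Theorems~\ref{thm:upper} and \ref{thm:lower} are new.

\section{Conclusion}
A regret bound for MIML should allow the competitor to choose its own key instances. In this paper we proposed MIMLinfo, which meets this benchmark with regret $O(C^2H_L\sqrt{d(LK+\Lambda(\bar z))T})$, and we showed that both terms under the root are needed. Three questions remain open. The first is whether the factor $\sqrt{\ln\ln d}$ can be removed for very small bags and few labels. The second is the exact dependence on $C$ for the unit-margin hinge loss when $C^2\sqrt d>1$. The third is which assumptions on the data allow a fast algorithm to reach the same rate.

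\begin{thebibliography}{99}\small
\bibitem{AA19} A.~R. Asadi and E.~Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural nets. arXiv:1906.11148, 2019.
\bibitem{AAV18} A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{NeurIPS}, 2018.
\bibitem{B26} A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
\bibitem{BDR21} A.~Block, Y.~Dagan, and A.~Rakhlin. Majorizing measures, sequential complexities, and online learning. In \emph{COLT}, 2021.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BRS} S.~Bubeck, Y.~Rabani, and M.~Sellke. Online multiserver convex chasing and optimization. arXiv:2004.07346, 2020.
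\bibitem{EAM22} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.
\bibitem{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
\bibitem{G24} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~Oechtering, and M.~Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. In \emph{ICML Workshop on Foundations of Reinforcement Learning and Control}, 2024.
\bibitem{HGZ} S.-J. Huang, W.~Gao, and Z.-H. Zhou. Fast multi-instance multi-label learning. arXiv:1310.2049, 2013.
\bibitem{LKL10} M.~Li, J.~T. Kwok, and B.-L. Lu. Online multiple instance learning with no regret. In \emph{CVPR}, 2010.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
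\bibitem{RVR16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem{ST12} S.~Sabato and N.~Tishby. Multi-instance learning with any hypothesis class. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem{SS12} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4, 2012.
\bibitem{SS05} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. In \emph{COLT}, 2005.
\bibitem{UBG09} N.~Usunier, D.~Buffoni, and P.~Gallinari. Ranking with ordered weighted pairwise classification. In \emph{ICML}, 2009.
\bibitem{ZZHL12} Z.-H. Zhou, M.-L. Zhang, S.-J. Huang, and Y.-F. Li. Multi-instance multi-label learning. \emph{Artificial Intelligence}, 176, 2012.
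\bibitem{Z03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
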